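\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{geometry,mathtools,amsmath,amsthm,amssymb,enumitem}
\usepackage[numbers]{natbib}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\setlist[enumerate,1]{label=(\roman*),ref=(\roman*),noitemsep}
\DeclareMathOperator{\E}{\mathbb E}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\dv}{div}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\Z}{\mathbb Z}

\begin{document}
\title{\textbf{Sharp Pathwise Regularity in Multistage Stochastic}\\
\textbf{Programming with Decision-Dependent Laws}}
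\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A multistage stochastic program is driven by a process which the decisions do not influence. In a Markov decision process the decisions change the law of the next state. To write the second problem as the first, all these laws have to be generated from one random seed. This paper determines how regularly the outcome can depend on the law, for \emph{every} value of the seed.

For densities on a cube which are bounded above and below, but otherwise only measurable, we construct an exact sampler whose outcome moves by $O(\delta\log(1/\delta))$ when the law moves by $\delta$ in the Wasserstein distance $W_\infty$. This modulus is optimal in every dimension $n\ge2$. For possibly singular laws which give mass at least of order $r^s$ to all balls of radius $r$, the critical H\"older exponent is $1/(s+1)$. Arbitrary laws admit no continuous sampler, but an arbitrarily small error in total variation restores Lipschitz continuity up to logarithms.

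We obtain a Kolmogorov continuity theorem for random fields of which only the marginal laws are given. We also obtain exact reformulations of Markov decision processes as multistage programs with independent noise and pathwise H\"older continuous objective.

\medskip
\noindent\textbf{Classification:} 90C15, 90C40, 60G17, 49Q22
\end{abstract}

\section{Introduction}

Sequential decisions under uncertainty are modeled in two ways. Stochastic programming fixes a stochastic process and lets the decisions act on the objective. Markov decision processes (MDP) and reinforcement learning let the decisions act on the transition probabilities. The regularity assumptions differ accordingly. They concern individual paths in the first model and distances of laws in the second, cf.\ \citet{Hinderer}.

\citet{DommelPichler} base their foundations of multistage programming on a pathwise assumption: the objective is H\"older continuous in the decisions, uniformly over all realizations. They derive measurable value functions from the Kolmogorov continuity theorem, and they restate the dynamic equations for kernels which depend on the decision \cite[Theorem~4.2 and Remark~5.1]{DommelPichler}. But such a kernel specifies one law for each decision and no joint law. There are no paths to which the assumption, or Kolmogorov's theorem, could be applied. It is thus not clear which MDP the theory covers.

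This paper constructs the missing paths. For real valued states the quantile function does so without any loss of regularity. The central result (Theorems~\ref{thm:main} and~\ref{thm:lower}) is that, for nondegenerate densities in higher dimensions, the loss is exactly one logarithm. We also find the critical H\"older exponent for laws with a lower bound on the mass of balls (Theorem~\ref{thm:hilbert} and Proposition~\ref{prop:exponent}), and we treat all laws up to a small error in total variation (Theorem~\ref{thm:all}).

\medskip

The representation of Markov kernels by random maps is a classical problem. Measurable maps always exist, cf.\ \citet{Kifer}. \citet{BlackwellDubins} obtain almost sure continuity at each fixed law, with an exceptional set depending on the law. \citet{BlumenthalCorson} obtain continuous maps for laws with full support. \citet{Quas} obtains smooth maps for smooth densities, and \citet{JostKellRodrigues} obtain continuous maps and diffeomorphisms from the regularity theory of transport maps. For a single real parameter, paths are provided by the superposition principle, cf.\ \citet{Lisini}. This principle fails for several parameters, see \citet{Lavenant}.

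More is known about regularity in the mean. \citet{LiAnantharam} couple all laws on $\R^n$ so that every pair is optimal up to a constant for the cost $|x-y|^q$ with $q<1$. They show that this is impossible for $q\ge1$ and $n\ge2$. Optimal transport maps depend on the target with the sharp H\"older exponent $1/3$ in mean square (see \citet{WangWang}), and \citet{CajaLopez} prove Lipschitz estimates for H\"older continuous densities. Estimates in the mean allow a path to jump, as long as it does so rarely. We are not aware of earlier sharp estimates which hold on every path and do not require regularity of the law in the state variable.

Our constructions use two known ideas. Section~\ref{sec:general} lifts laws to an interval and takes quantiles there, as \citet{BlumenthalCorson} do. Section~\ref{sec:process} starts from the Poisson functional representation of \citet{LiElGamal}, applied on successive scales as in \citet{LiAnantharam}. That procedure is discontinuous. We remove its jumps and then correct the resulting error in the law by a deconvolution.

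\paragraph{Outline.}
Section~\ref{sec:setting} states the problem and the basic obstruction. Section~\ref{sec:general} treats laws with full support. Section~\ref{sec:process} contains the main result and proves its optimality. The consequences for random fields and for MDP follow in Section~\ref{sec:specific}.

\section{Mathematical setting}\label{sec:setting}

We first describe the problem in terms of the nested optimization and then isolate the question about probability laws which it contains.

\subsection{Informal description}

With decision-dependent laws, the multistage problem reads
\begin{equation}\label{eq:nested}
\inf_{u_0}\ \E_{X_1\sim P_0(\cdot\mid x_0,u_0)}\ \inf_{u_1}\ \cdots\
\E_{X_T\sim P_{T-1}(\cdot\mid X_{:T-1},u_{:T-1})}\ \inf_{u_T}\ c(X_{:T},u_{:T}),
\end{equation}
where $x_{:t}\coloneqq(x_0,\dots,x_t)$. It becomes a problem for a fixed process once we write $X_{t+1}=F_t(X_{:t},u_{:t},\xi_{t+1})$ with independent seeds $\xi_t$. The objective is then a function $v(\xi,u)$, and the assumption in \cite{DommelPichler} is that, for some $\beta>0$,
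\begin{equation}\label{eq:holder}
|v(\xi,u)-v(\xi,u')|\le C\,|u-u'|^\beta\qquad\text{for every }\xi .
\end{equation}
Three difficulties arise.
\begin{enumerate}
\item The standard choices of $F_t$, by a Borel isomorphism or by rejection sampling, are discontinuous in the decision.
\item A Wasserstein distance provides a good coupling for each \emph{pair} of laws. These couplings need not be consistent for three laws.
\item The outcome has to return to its initial position when the decision runs through a loop. This is a topological constraint, see Example~\ref{ex:root}.
\end{enumerate}

\subsection{Mathematical exposition}

The state space is the cube $K=[0,1]^n$. We write $|\cdot|$ for the maximum norm, $B(x,r)$ for its closed balls and $\mathcal P(K)$ for the Borel probability measures with the weak topology. For $1\le p\le\infty$, the Wasserstein distance $W_p(\mu,\nu)$ is the minimum of the $L^p$ norm of $|X-X'|$ among all couplings $X\sim\mu$, $X'\sim\nu$. We abbreviate
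\[
\ell(\delta)\coloneqq\log(e/\delta),\qquad 0<\delta\le1 .
\]

\begin{defn}[Sampler]
A \emph{sampler} for a class $\mathcal C\subset\mathcal P(K)$ is a Borel map $S\colon\mathcal C\times\Xi\to K$, where $\Xi$ is a standard Borel probability space. It is \emph{exact} if $S(\mu,\cdot)$ has law $\mu$ for every $\mu\in\mathcal C$. It is \emph{continuous} if $S(\cdot,\xi)$ is continuous for every $\xi$. Likewise, a \emph{representation} of a family of laws $(P_u)$ is a Borel map $F$ with $F(u,\cdot)\sim P_u$ for every $u$.
\end{defn}

Every such $\Xi$ is a Borel image of the unit interval with Lebesgue measure. The seed may thus always be taken to be one uniform random number.

\begin{defn}[Classes of laws]
Let $A\ge1$ and $s\ge n$. The class $\mathcal D_A$ consists of all laws with a Lebesgue density $f$ satisfying $1/A\le f\le A$. The class $\mathcal M_{s,A}$ consists of all laws with $\mu(B(x,r))\ge r^s/A$ for all $x\in K$ and $r\le1$.
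\end{defn}

The class $\mathcal M_{n,A}$ contains every law which dominates $1/A$ times Lebesgue measure (Doeblin's condition). Its members may have arbitrary singular parts. Some condition of this kind is necessary, as the well-known example of the square root shows (cf.\ \cite{Lavenant}).

\begin{example}[Square root]\label{ex:root}
Let $n\ge2$. Take the center of $K$ as origin and identify the first two coordinates with $\mathbb C$. For $u=\eta e^{2\pi i\theta}$ with $0\le\eta\le1/4$ set
\[
z_\theta\coloneqq\eta e^{\pi i\theta},\qquad Q_u\coloneqq\tfrac12(\delta_{z_\theta}+\delta_{-z_\theta}).
\]
The map $u\mapsto Q_u$ is well defined and Lipschitz continuous for $W_\infty$. Fix $\eta>0$, let $(x_\theta)_{\theta\in[0,1]}$ be any closed continuous curve, and let $d(\theta)$ be the Euclidean distance of $x_\theta$ from $\{\pm z_\theta\}$. The inner product $\langle x_\theta,z_\theta\rangle$ takes opposite values at $\theta=0$ and $\theta=1$. It vanishes somewhere, and hence
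\begin{equation}\label{eq:loop}
\max_\theta d(\theta)\ge\eta .
\end{equation}
A continuous representation of $(Q_u)$ would have $d(\theta)=0$ almost surely for all rational $\theta$, and thus for all $\theta$. So there is none. The same holds for the bounded densities obtained by spreading the two atoms over Euclidean balls of radius $\eta/2$.
\end{example}

\begin{rem}[Reduction to the torus]\label{rem:torus}
We construct all samplers on $\T^n=\R^n/\Z^n$ with the quotient metric, where the classes above are defined in the same way. This is sufficient. Indeed, the folding map $\Phi\colon\T^n\to K$, $\Phi(x)_i=2\operatorname{dist}(x_i,\Z)$, is $2$-Lipschitz. For $X\sim\mu\in\mathcal P(K)$ let $\mu^\sharp$ be the law of $(\pm X_1/2,\dots,\pm X_n/2)\bmod1$, with independent fair signs. Then $\Phi$ maps $\mu^\sharp$ to $\mu$. The map $\mu\mapsto\mu^\sharp$ does not increase $W_p$, and it preserves full support and the classes $\mathcal D_A$ and $\mathcal M_{s,A}$. A sampler $S$ on the torus therefore yields the sampler $\Phi(S(\mu^\sharp,\xi))$ on $K$.
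\end{rem}

\section{General laws with full support}\label{sec:general}

Ordering the states along a space-filling curve is a familiar substitute for the order on the real line, cf.\ \citet{GerberChopin}. The resulting quantiles jump when an atom crosses the boundary of a dyadic cube. We avoid this by adding one dimension, in which every atom is spread along a diagonal line.

\subsection{Existence of a H\"older continuous sampler}

\begin{thm}[Laws with full support]\label{thm:hilbert}
There is an exact sampler $S$ for $\mathcal P(K)$ such that, for every $\xi$, the map $S(\cdot,\xi)$ is continuous at every law with full support. If $\mu\in\mathcal M_{s,A}$, $\nu\in\mathcal P(K)$ and $W_1(\mu,\nu)\le\delta\le1$, then
\begin{equation}\label{eq:hilbert}
|S(\mu,\xi)-S(\nu,\xi)|\le C_{n,s,A}\,\bigl(\delta\,\ell(\delta)\bigr)^{1/(s+1)}\qquad\text{for every }\xi .
\end{equation}
\end{thm}

For a coupling designed for one pair of laws, estimates with the exponent $1/(s+1)$ are due to \citet{BJR} and \citet{JylhaRajala}. The theorem attains them, up to the logarithm, for all pairs at once.

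\begin{proof}
We work on $\T^n$ and set $N=n+1$. The Hilbert curve is a continuous map $H\colon[0,1]\to[0,1]^N$ with the following property (cf.\ \citet{Butz}). For every $k$, it maps each interval $[j2^{-kN},(j+1)2^{-kN}]$, said to be of generation $k$, onto a closed dyadic cube of side $2^{-k}$, and every such cube arises from exactly one of these intervals. The map
\[
\Theta(y_0,\dots,y_n)\coloneqq(y_1-y_0,\dots,y_n-y_0)\bmod1
\]
is $2$-Lipschitz.

Let $X\sim\mu$, let $U$ be independent and uniform on $[0,1]$, and set
\[
Y\coloneqq\bigl(U,\{X_1+U\},\dots,\{X_n+U\}\bigr),
\]
where $\{\cdot\}$ is the fractional part. Then $\Theta(Y)=X$. Each coordinate of $Y$ is uniform. Hence $Y$ lies almost surely in only one dyadic cube of each size and has a unique preimage $\tau$ under $H$. Let $G_\mu$ be the distribution function of $\tau$ and $G_\mu^{-1}$ its quantile function. Then
\[
S(\mu,\xi)\coloneqq\Theta\bigl(H(G_\mu^{-1}(\xi))\bigr),\qquad\xi\in(0,1),
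\]
has law $\mu$.

Let $I$ be an interval of generation $k\ge1$, with $H(I)=y+[0,2^{-k}]^N$. Represent $x-\Theta(y)$ by $z\in[-\frac12,\frac12)^n$. The probability $P(\tau\in I\mid X=x)$ is the length of the set of all $u\in[0,2^{-k}]$ with $z_i+u\in[0,2^{-k}]$ for every $i$. It is thus
\[
\bigl(2^{-k}-\max(0,z_1,\dots,z_n)+\min(0,z_1,\dots,z_n)\bigr)_+ .
\]
This function of $x$ is $2$-Lipschitz on $\T^n$ and at most $2^{-k}$. It is at least $2^{-k-1}$ on a ball of radius $2^{-k-2}$. It follows that $G_\mu$ is continuous and that
\begin{equation}\label{eq:mass}
P(\tau\in I)\ge b_k\coloneqq2^{-k-1}\inf_x\mu\bigl(B(x,2^{-k-2})\bigr).
\end{equation}
If $t$ is a multiple of $2^{-kN}$, then $[0,t]$ is a union of at most $k2^N$ nonoverlapping intervals of the generations $1,\dots,k$. The Lipschitz bound gives
\begin{equation}\label{eq:cdf}
|G_\mu(t)-G_\nu(t)|\le k\,2^{N+1}W_1(\mu,\nu).
\end{equation}
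In particular, $S$ is jointly Borel.

Suppose that
\begin{equation}\label{eq:choice}
k\,2^{N+1}W_1(\mu,\nu)<b_k .
\end{equation}
Put $t=G_\mu^{-1}(\xi)$ and $t'=G_\nu^{-1}(\xi)$, so that $G_\mu(t)=G_\nu(t')=\xi$. No interval $[t_1,t_2]$ of generation $k$ lies between $t$ and $t'$. Indeed, by \eqref{eq:mass}, the case $t\le t_1<t_2\le t'$ would give $G_\mu(t_2)-G_\nu(t_2)\ge b_k$, and the case $t'\le t_1<t_2\le t$ would give $G_\nu(t_1)-G_\mu(t_1)\ge b_k$. Both contradict \eqref{eq:cdf}. So $t$ and $t'$ lie in equal or adjacent intervals, and
\[
|S(\mu,\xi)-S(\nu,\xi)|\le4\cdot2^{-k}.
\]

If $\mu$ has full support, then all $b_k$ are positive and continuity at $\mu$ follows. For $\mu\in\mathcal M_{s,A}$ take the largest integer $k$ with $2^{-k(s+1)}\ge2^{N+2s+3}A\,\delta\,\ell(\delta)$. If $k<1$, then \eqref{eq:hilbert} is trivial. Otherwise $k\le\ell(\delta)$, so \eqref{eq:choice} holds and \eqref{eq:hilbert} follows.
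\end{proof}

\subsection{Optimality of the exponent}

The exponent cannot be improved by strengthening $W_1$ to $W_\infty$, even for decisions in the plane.

\begin{prop}\label{prop:exponent}
Let $s\ge n\ge2$. There are $A$ and a family $(P_u)\subset\mathcal M_{s,A}$, indexed by a disc and Lipschitz continuous for $W_\infty$, which has no representation that is H\"older continuous with an exponent $\beta>1/(s+1)$, uniformly in $\xi$.
\end{prop}

\begin{proof}
In the setting of Example~\ref{ex:root} let $\mu_*$ have a density proportional to $|x|^{s-n}$ and put $P_u=\frac12\mu_*+\frac12Q_u$. These laws belong to $\mathcal M_{s,A}$ for some $A$. Let $F$ be a representation which is $\beta$-H\"older uniformly in $\xi$, and consider the closed curves $x_\theta=F(\eta e^{2\pi i\theta},\xi)$.

With probability $1/2$ we have $d(0)=0$. By \eqref{eq:loop} there are then $\theta_1<\theta_2$ with $d(\theta_1)=0$, $d(\theta_2)=\eta$ and $0<d<\eta$ in between. By Fubini's theorem, the expected length of $\{\theta\colon0<d(\theta)<\eta\}$ is at most $\mu_*(B(0,2\eta))\le C\eta^s$. Hence $\theta_2-\theta_1\le2C\eta^s$ for some $\xi$. Between $\theta_1$ and $\theta_2$ the parameter and the two atoms move by $O(\eta^{s+1})$. So $x_\theta$ moves by a Euclidean distance of at least $\eta/2$ if $\eta$ is small. Letting $\eta\to0$ gives $\beta(s+1)\le1$.
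\end{proof}

\section{The sampling process}\label{sec:process}

Example~\ref{ex:root} and Proposition~\ref{prop:exponent} (with $s=n$) show that neither an upper nor a lower bound by Lebesgue measure alone allows H\"older exponents close to $1$. The two bounds together do.

\subsection{Existence of almost Lipschitz continuous samplers}

Here is the main result. It assumes no continuity of the densities.

\begin{thm}[Exact sampling with a logarithmic loss]\label{thm:main}
For every $A\ge1$ there is an exact and continuous sampler $S$ for $\mathcal D_A$ such that $W_\infty(\mu,\nu)\le\delta\le1$ implies
\begin{equation}\label{eq:main}
|S(\mu,\xi)-S(\nu,\xi)|\le C\,n^2A^6\,\delta\,\ell(\delta)\qquad\text{for every }\xi ,
\end{equation}
with an absolute constant $C$. Further, if $1\le p<\infty$ and $W_p(\mu,\nu)\le\delta\le1$, then the left side has $L^p$ norm at most $C_{n,A}\,\delta\,\ell(\delta)^2$.
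\end{thm}

For arbitrary laws, the obstruction can be confined to an event of small probability.

\begin{thm}[Arbitrary laws]\label{thm:all}
For every $\varepsilon\in(0,1)$ there is a continuous sampler $S$ for $\mathcal P(K)$ such that the law of $S(\mu,\cdot)$ dominates $(1-\varepsilon)\mu$ for every $\mu$, and $W_\infty(\mu,\nu)\le\delta\le1$ implies
\begin{equation}\label{eq:all}
|S(\mu,\xi)-S(\nu,\xi)|\le C\,\frac n\varepsilon\,\delta\,\ell(\delta)^2\qquad\text{for every }\xi ,
\end{equation}
with an absolute constant $C$. Further, if $1\le p<\infty$ and $W_p(\mu,\nu)\le\delta\le1$, then the left side has $L^p$ norm at most $C\frac n\varepsilon\,\delta\,\ell(\delta)^3$.
\end{thm}

Both samplers locate the outcome on finer and finer scales. On each scale, the next position is the winner of a race among random candidates. The outcome may leave the current position only by a distance proportional to the lead of the winner. This lead is zero when the winner changes, so the outcome does not jump. We develop these tools first and give the proofs in Section~\ref{sec:proofs}.

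\subsection{Races and blocks}

Let $\Pi$ be a Poisson process on $\R^n\times(0,\infty)$ with Lebesgue intensity. After discarding one null set, $\Pi$ is infinite and, for every $M$, only finitely many of its points $(z,t)$ satisfy $t\le Me^{-|z|}$. Call $q\colon\R^n\to(0,\infty)$ \emph{admissible} if it is continuous and $q(z)e^{|z|}$ is bounded. For every admissible $q$, the scores $t/q(z)$ of the points of $\Pi$ can be arranged as $0<\tau_1\le\tau_2\le\dots$, with ties broken by a fixed measurable enumeration of $\Pi$. Let $w(q)$ and $\tilde w(q)$ be the locations $z$ of the first and of the second point. The \emph{lead} is $\rho(q)\coloneqq1-\tau_1/\tau_2$.

\begin{lem}[Race]\label{lem:race}
Let $q$ and $q'$ be admissible.
\begin{enumerate}
\item\label{it:racelaw} The variables $w(q)$, $\tilde w(q)$ and $\rho(q)$ are independent. The first two have density $q/\int q$, and $\rho(q)$ is uniform on $[0,1]$.
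\item\label{it:racelip} Let $D$ be the sum of the values of $|\log q-\log q'|$ at $w(q)$, $\tilde w(q)$, $w(q')$ and $\tilde w(q')$. Then $|\rho(q)-\rho(q')|\le D$. If $w(q)\ne w(q')$, then even $\rho(q)+\rho(q')\le D$.
\end{enumerate}
\end{lem}

\begin{proof}
The points $(z,t/q(z))$ form a Poisson process with intensity $q(z)\,dz\,dt$. So the scores form a homogeneous Poisson process on $(0,\infty)$, and the locations are independent marks with density $q/\int q$ (cf.\ \citet{Kingman}). This gives \ref{it:racelaw}.

Let $\lambda$ and $\lambda'$ be the logarithms of the scores, as functions on $\Pi$. At a point $(z,t)$ they differ by $|\log q(z)-\log q'(z)|$. Let $p_1,p_2$ and $p_1',p_2'$ be the first two points of the two races, and put $g=\lambda(p_2)-\lambda(p_1)$ and $g'=\lambda'(p_2')-\lambda'(p_1')$. If $p_1\ne p_1'$, then
\[
g+g'\le\lambda(p_1')-\lambda(p_1)+\lambda'(p_1)-\lambda'(p_1')\le D .
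\]
If $p_1=p_1'$, then $g'\le\lambda'(p_2)-\lambda'(p_1)\le g+D$, and $g\le g'+D$ by symmetry. Now \ref{it:racelip} follows from $\rho(q)=1-e^{-g}$.
\end{proof}

Let $\psi$ be the convolution of the uniform density on $[-\frac12,\frac12]^n$ with the density proportional to $e^{-|z|}$. Set $\psi_k(z)\coloneqq2^{kn}\psi(2^kz)$ for $k\ge0$ and $\sigma\coloneqq n+1$. Then
\begin{equation}\label{eq:psi}
|\log\psi_k(z)-\log\psi_k(z')|\le2^k|z-z'|,\qquad\int|z|\,\psi_k(z)\,dz\le\sigma2^{-k}.
\end{equation}
We identify functions and measures on $\T^n$ with their periodic extensions. Because of the uniform factor, $\mu*\psi_0\equiv1$ for every $\mu\in\mathcal P(\T^n)$.

Let $\Pi_0,\Pi_1,\dots$ be independent copies of $\Pi$, with associated maps $w_k$, $\tilde w_k$ and $\rho_k$.

\begin{defn}[Block]
Fix integers $0\le a<b$ and numbers $L_a,\dots,L_{b-1}>0$. Let $y\in\R^n$ and let $m$ be a positive continuous probability density on $\T^n$. Put $m_b\coloneqq m$ and $m_k\coloneqq\psi_k*m_{k+1}$ for $a\le k<b$. Starting from $Y_a\coloneqq y$, set $q_k(z)\coloneqq\psi_k(Y_k-z)\,m_{k+1}(z)$ and
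\begin{equation}\label{eq:forward}
Y_{k+1}\coloneqq w_k(q_k),\qquad\tilde Y_{k+1}\coloneqq\tilde w_k(q_k),\qquad r_k\coloneqq2^{-k}L_k\,\rho_k(q_k).
\end{equation}
Then go backwards from $\hat Y_b\coloneqq Y_b$ by
\begin{equation}\label{eq:backward}
\hat Y_k\coloneqq\med\bigl(Y_k-r_k,\ \hat Y_{k+1},\ Y_k+r_k\bigr),
\end{equation}
where the median is taken in each coordinate. The output of the block is $\mathcal B(y,m)\coloneqq\hat Y_a$.
\end{defn}

The point $\hat Y_k$ is the projection of $\hat Y_{k+1}$ onto $B(Y_k,r_k)$. These projections change the law. The next lemma shows that they only add independent noise, whose law does not depend on $m$.

\begin{lem}[Law of a block]\label{lem:law}
There is a probability measure $\kappa$ on $\R^n$, depending only on $a$, $b$ and the $L_k$, with
\begin{equation}\label{eq:kappa}
\kappa(\{0\})\ge1-2\sigma\sum_{k=a}^{b-1}\frac1{L_k},\qquad\int|z|\,\kappa(dz)\le2\sigma2^{-a},
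\end{equation}
and the following property. If $Y_a$ is independent of $\Pi_a,\dots,\Pi_{b-1}$ and $Y_a\bmod1$ has density $m_a$, then $\mathcal B(Y_a,m)\bmod1$ has density $m*\kappa$. Moreover, $Y_k\bmod1$ and $\tilde Y_k\bmod1$ have density $m_k$ for $a<k\le b$.
\end{lem}

\begin{proof}
Put $Z_k=Y_k-Y_{k+1}$ and note that $\int q_k=m_k(Y_k)$. By Lemma~\ref{lem:race}\,\ref{it:racelaw}, the leads are independent, uniform and independent of $(Y_a,\dots,Y_b)$. The vector $(Y_a\bmod1,Z_a,\dots,Z_{b-1})$ has the density
\[
m_a(y_a)\prod_{k=a}^{b-1}\frac{\psi_k(z_k)\,m_{k+1}(y_{k+1})}{m_k(y_k)}=m(y_b)\prod_{k=a}^{b-1}\psi_k(z_k),
\qquad y_{k+1}\coloneqq y_k-z_k .
\]
Hence $Y_b\bmod1,Z_a,\dots,Z_{b-1}$ are independent with densities $m,\psi_a,\dots,\psi_{b-1}$. This gives the law of $Y_k\bmod1$. Given $Y_{k-1}$, the point $\tilde Y_k$ has the same conditional law as $Y_k$.

The recursion \eqref{eq:backward} commutes with translations. Thus $\hat Y_a-Y_b$ is a fixed function of the $Z_k$ and the leads. It is independent of $Y_b\bmod1$, and we let $\kappa$ be its law. It vanishes if $|Y_k-Y_b|\le r_k$ for all $k$, and
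\[
P\bigl(|Y_k-Y_b|>r_k\bigr)\le\frac{2^k\E|Y_k-Y_b|}{L_k}\le\frac{2\sigma}{L_k}.
\]
Finally, each coordinate of $\hat Y_k$ lies between those of $Y_k$ and $\hat Y_{k+1}$. So $|\hat Y_a-Y_b|\le\sum_k|Z_k|$, which completes \eqref{eq:kappa}.
\end{proof}

\begin{lem}[Regularity of a block]\label{lem:regular}
For every realization of the Poisson processes,
\begin{align}
|\mathcal B(y,m)-y|&\le2^{-a}L_a,\label{eq:near}\\
|\mathcal B(y,m)-\mathcal B(y',m)|&\le(1+4L_a)\,|y-y'|,\label{eq:rootlip}\\
|\mathcal B(y,m)-\mathcal B(y,m')|&\le\max_{a\le k<b}2^{-k}L_k\,D_k .\label{eq:lawlip}
\end{align}
Here $D_k$ is the sum of the values of $\Delta_k\coloneqq|\log m_{k+1}-\log m'_{k+1}|$ at $Y_{k+1}$, $\tilde Y_{k+1}$, $Y'_{k+1}$ and $\tilde Y'_{k+1}$, and primes refer to the second run of the block.
\end{lem}

\begin{proof}
We always have $|\hat Y_k-Y_k|\le r_k$, which gives \eqref{eq:near}. Also, a median changes by at most the largest change of its three arguments.

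For \eqref{eq:rootlip} apply Lemma~\ref{lem:race}\,\ref{it:racelip} to the first race, where $D\le4\cdot2^a|y-y'|$ by \eqref{eq:psi}. If $Y_{a+1}=Y'_{a+1}$, then $\hat Y_{a+1}=\hat Y'_{a+1}$ and the outputs differ by at most $|y-y'|+|r_a-r_a'|$. Otherwise they differ by at most $|y-y'|+r_a+r_a'$. In both cases \eqref{eq:rootlip} follows.

For \eqref{eq:lawlip} let $j\le b$ be the largest index such that $Y_k=Y_k'$ for all $k\le j$. If $j=b$, then $\hat Y_j=\hat Y_j'$. If $j<b$, then $|\hat Y_j-\hat Y_j'|\le r_j+r_j'\le2^{-j}L_jD_j$ by Lemma~\ref{lem:race}\,\ref{it:racelip}. For $k<j$ we have
\[
|\hat Y_k-\hat Y_k'|\le\max\bigl(|\hat Y_{k+1}-\hat Y_{k+1}'|,\ |r_k-r_k'|\bigr)
\]
and $|r_k-r_k'|\le2^{-k}L_kD_k$. The assertion follows by backward induction.
\end{proof}

It remains to relate $\Delta_k$ to the Wasserstein distance.

\begin{lem}[Smoothing]\label{lem:smooth}
Let $\varphi$ be a positive probability density on $\R^n$ whose logarithm is $\lambda$-Lipschitz. For $\mu,\nu\in\mathcal P(\T^n)$ put $m=\mu*\varphi$ and $m'=\nu*\varphi$. Then, for $1\le p\le\infty$,
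\[
\|\log m-\log m'\|_{L^p(\max(m,m')\,dx)}\le2\lambda\,W_p(\mu,\nu).
\]
If $m,m'\le A$, then $\|m-m'\|_{L^p(\T^n)}\le2A\lambda\,W_p(\mu,\nu)$.
\end{lem}

\begin{proof}
The periodization $\varphi^\circ$ of $\varphi$ has a $\lambda$-Lipschitz logarithm on $\T^n$. Let $(X,X')$ be an optimal coupling and $R$ the distance of $X$ and $X'$. Put $Y=X+Z\bmod1$ with $Z\sim\varphi$ independent, so that $Y$ has density $m$. By Jensen's inequality,
\[
\frac{m'(y)}{m(y)}\ge\frac{\E\bigl(\varphi^\circ(y-X)\,e^{-\lambda R}\bigr)}{m(y)}=\E\bigl(e^{-\lambda R}\mid Y=y\bigr)\ge e^{-\lambda\E(R\mid Y=y)} .
\]
So the positive part of $\log m-\log m'$ has norm at most $\lambda\|R\|_p$ in $L^p(m\,dx)$. Exchanging $\mu$ and $\nu$ gives the first assertion. The second follows from $|m-m'|\le\max(m,m')\,|\log m-\log m'|$.
\end{proof}

\subsection{Proofs of the existence theorems}\label{sec:proofs}

We work on the torus (Remark~\ref{rem:torus}). The seed $\xi$ consists of the processes $\Pi_k$ and an independent point $Y_0$ which is uniform on $[0,1)^n$. The maps constructed below are measurable in $\xi$ and continuous in $\mu$, and hence jointly Borel.

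\begin{proof}[Proof of Theorem~\ref{thm:all}]
Put $L_k=4\sigma(k+1)^2/\varepsilon$, so that $2\sigma\sum_{k\ge0}1/L_k\le\varepsilon$. Let $\varphi_k$ be the density of $\sum_{j\ge k}Z_j$ with independent $Z_j\sim\psi_j$. As $\varphi_k=\psi_k*\varphi_{k+1}$, its logarithm is $2^k$-Lipschitz. The densities $m_k=\mu*\varphi_k$ satisfy $m_k=\psi_k*m_{k+1}$ and $m_0\equiv1$.

Let $S_b(\mu)=\mathcal B(Y_0,m_b)$ be the output of the block from $0$ to $b$. The recursions \eqref{eq:forward} agree for different $b$, and the projections \eqref{eq:backward} are $1$-Lipschitz. Hence
\[
|S_{b'}(\mu)-S_b(\mu)|\le2^{-b}L_b\qquad(b'>b),
\]
and $S(\mu,\xi)\coloneqq\lim_bS_b(\mu)\bmod1$ exists uniformly in $\mu$ and $\xi$. Weak convergence of $\mu$ implies uniform convergence of each $\log m_k$. So $S$ is continuous by \eqref{eq:lawlip}. By Lemma~\ref{lem:law}, the law of $S_b(\mu)\bmod1$ dominates $(1-\varepsilon)\,\mu*\varphi_b$. In the weak limit, the law of $S(\mu,\cdot)$ dominates $(1-\varepsilon)\mu$.

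Let $W_p(\mu,\nu)\le\delta$. Lemmas~\ref{lem:law} and~\ref{lem:smooth} give $\|D_k\|_p\le16\cdot2^k\delta$. For $p=\infty$ this bound holds for every $\xi$, as $\Delta_k$ is continuous. Let $b\ge1$ be the least integer with $2^{-b}\le\delta$, so that $b+1\le2\ell(\delta)$. For $p=\infty$, \eqref{eq:lawlip} shows that the two outcomes differ by at most $18\,\delta L_b$. For $p<\infty$ we bound the maximum in \eqref{eq:lawlip} by the sum and obtain the bound $18\,\delta\,b\,L_b$ for the $L^p$ norm.
\end{proof}

The proof of the main theorem needs two further steps. To obtain the exact law, we feed the blocks with a density from which their noise has been removed beforehand. To obtain a single logarithm we need $L_k=O(k)$, but then $\sum1/L_k$ diverges. We therefore use a sequence of blocks of geometrically growing length. Each of them starts from the output of the preceding one.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
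\emph{Step 1: the blocks.} Set
\[
\varepsilon=\frac1{20A^2},\qquad L=\frac{4\sigma}\varepsilon,\qquad\Lambda=\lceil10L\rceil,\qquad a_i=\Lambda^i-1\quad(i\ge0).
\]
The block $\mathcal B_i$ runs from $a_i$ to $a_{i+1}$, with $L_{a_i}=L$ and $L_k=L\Lambda^{i+1}$ for $a_i<k<a_{i+1}$. By \eqref{eq:kappa}, its noise $\kappa_i$ satisfies $\kappa_i(\{0\})\ge1-\varepsilon$. Put $\Psi_i=\psi_{a_i}*\dots*\psi_{a_{i+1}-1}$.

\emph{Step 2: deconvolution.} For a signed measure $\zeta$ on $\R^n$ let $\|\zeta\|$ be its total variation norm and $M(\zeta)=\int|z|\,d|\zeta|$. Then $M(\zeta*\zeta')\le M(\zeta)\|\zeta'\|+\|\zeta\|M(\zeta')$. As $\|\delta_0-\kappa_i\|\le2\varepsilon$, the series
\[
\kappa_i^{-1}\coloneqq\sum_{r\ge0}(\delta_0-\kappa_i)^{*r}
\]
is a convolution inverse of $\kappa_i$. It has mass $1$, norm at most $(1-2\varepsilon)^{-1}\le1+3\varepsilon$, and $M(\kappa_i^{-1})\le(1-2\varepsilon)^{-2}M(\kappa_i)$. By \eqref{eq:psi} and \eqref{eq:kappa}, the measure $\zeta_i\coloneqq\Psi_i*\kappa_i^{-1}$ has mass $1$ and
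\begin{equation}\label{eq:zeta}
\|\zeta_i\|\le1+3\varepsilon,\qquad M(\zeta_i)\le5\sigma2^{-a_i}.
\end{equation}

We claim that $\chi_i\coloneqq\zeta_i*\zeta_{i+1}*\cdots$ converges in norm. By \eqref{eq:psi} we have $\|\psi_k(\cdot-z)-\psi_k\|_{L^1}\le2^{k+1}|z|$, and hence $\|\psi_k*(\zeta_j-\delta_0)\|\le2^{k+1}M(\zeta_j)$. The product of the first $r$ factors of $\chi_i$ is the convolution of $\psi_{a_i}$ with a measure of norm at most $2^r$. The next factor thus changes this product by at most
\[
2^r\cdot2^{a_i+1}\cdot5\sigma2^{-a_{i+r}}\le10\sigma\,2^{-r(\Lambda-2)},
\]
where we used $a_{i+r}-a_i\ge r(\Lambda-1)$. The sum over $r\ge1$ is at most $80\sigma2^{-\Lambda}\le\varepsilon$. This proves the claim and shows that $\|\chi_i\|\le1+4\varepsilon$.

The measure $\gamma_i\coloneqq\kappa_i^{-1}*\chi_{i+1}$ has mass $1$ and norm at most $1+8\varepsilon$. Its negative part thus has mass at most $4\varepsilon=1/(5A^2)$. Let $f$ be the density of $\mu\in\mathcal D_A$. Then $m^{(i)}\coloneqq f*\gamma_i$ is continuous, because $\gamma_i$ has an integrable density. It is a probability density, and
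\begin{equation}\label{eq:chain}
\frac1{2A}\le m^{(i)}\le2A,\qquad m^{(i)}*\Psi_i=f*\chi_i,\qquad m^{(i)}*\kappa_i=f*\chi_{i+1}.
\end{equation}

\emph{Step 3: the sampler is exact.} Define
\[
S_0(\mu)\coloneqq Y_0,\qquad S_{i+1}(\mu)\coloneqq\mathcal B_i\bigl(S_i(\mu),m^{(i)}\bigr).
\]
By \eqref{eq:near}, the sequence converges for every $\xi$, and $S_i(\mu)$ is within $2L\,2^{-a_i}$ of the limit. Let $S(\mu,\xi)$ be this limit modulo $1$.

As $\chi_0$ has the factor $\psi_0$, we have $f*\chi_0\equiv1$. The point $S_i(\mu)$ is independent of the $\Pi_k$ with $k\ge a_i$. By \eqref{eq:chain}, Lemma~\ref{lem:law} and induction, $S_i(\mu)\bmod1$ has density $f*\chi_i$. At each fixed frequency, the Fourier transform of $\zeta_j$ is $1+O(2^{-a_j})$ by \eqref{eq:zeta}. The Fourier transform of $\chi_i$ therefore tends to $1$ pointwise, and $S(\mu,\cdot)$ has law $\mu$.

\emph{Step 4: the pathwise estimate.} Let $a_i\le k<a_{i+1}$. The density $m_{k+1}$ used in $\mathcal B_i$ takes values in $[1/(2A),2A]$. It is the convolution of $f*\psi_{k+1}$ with a measure of norm at most $2$ which does not depend on $f$. This is clear if $k+1<a_{i+1}$. For $k+1=a_{i+1}$ it follows from $\gamma_i=\kappa_i^{-1}*\Psi_{i+1}*\gamma_{i+1}$. In particular, weak convergence of $\mu$ implies uniform convergence of $\log m_{k+1}$, and $S$ is continuous by Lemma~\ref{lem:regular}. If $W_p(\mu,\nu)\le\delta$, then Lemma~\ref{lem:smooth} gives
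\begin{equation}\label{eq:Delta}
\|\Delta_k\|_{L^p(\T^n)}\le2A\cdot2\cdot2A\,2^{k+1}\delta=16A^2\,2^k\delta .
\end{equation}

Let $p=\infty$ and $d_i=|S_i(\mu)-S_i(\nu)|$. We change first the starting point and then the density. By \eqref{eq:rootlip}, \eqref{eq:lawlip} and $1+4L\le\Lambda/2$,
\begin{equation}\label{eq:recursion}
d_{i+1}\le\frac\Lambda2\,d_i+64A^2L\,\Lambda^{i+1}\delta,\qquad d_0=0 .
\end{equation}
Hence $d_i\le128A^2L\,\Lambda^i\delta$ for every $\xi$. Let $i$ be the least index with $2^{-a_i}\le\delta$. Then $\Lambda^i\le\Lambda(1+\log_2(1/\delta))\le2\Lambda\,\ell(\delta)$ and
\[
|S(\mu,\xi)-S(\nu,\xi)|\le256A^2L\Lambda\,\delta\,\ell(\delta)+4L\delta .
\]
This is \eqref{eq:main}, since $L$ and $\Lambda$ are of order $nA^2$.

\emph{Step 5: finite $p$.} The density of the starting point $S_i(\nu)\bmod1$ is at most $4A^2$ times the density $m_{a_i}$ of either run. By Lemma~\ref{lem:law}, each of the four points in $D_k$ has modulo $1$ a density of at most $8A^3$. So $\|D_k\|_p\le512A^52^k\delta$ by \eqref{eq:Delta}. We bound the maximum in \eqref{eq:lawlip} by the sum. Then $\|d_i\|_p$ satisfies \eqref{eq:recursion} with the last term replaced by $512A^5L\Lambda^{2(i+1)}\delta$. Thus $\|d_i\|_p\le1024A^5L\Lambda^{2i}\delta$, and the same choice of $i$ completes the proof.
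\end{proof}

\subsection{Optimality of the logarithm}

For $n=1$ the quantile function satisfies \eqref{eq:main} without the logarithm. This is impossible in every other dimension.

\begin{thm}[Lower bound]\label{thm:lower}
There are absolute constants $c_*,\bar\delta>0$ with the following property. Let $n\ge2$ and $0<\delta\le\bar\delta$, and let $S$ be an exact sampler for $\mathcal D_2$. Suppose that $|S(\mu,\xi)-S(\nu,\xi)|\le\omega$ almost surely whenever $W_\infty(\mu,\nu)\le\delta$. Then $\omega\ge c_*\,\delta\log(1/\delta)$.
\end{thm}

The reason is that the divergence has no bounded linear right inverse in the supremum norm. Related obstructions appear in \citet{BourgainBrezis} and, for embeddings of $W_1$ into $L^1$, in \citet{NaorSchechtman} and \citet{Gartland}. We give a direct proof.

\begin{proof}
Taking products with uniform laws, we may assume that $n=2$.

\emph{Step 1: a family of densities.} Let $N\ge2$ and $\mathcal N=\{0,\dots,N\}^2\setminus\{0\}$. For $j\in\mathcal N$ let $e_j$ be the function $\cos(\pi j_1x_1)\cos(\pi j_2x_2)$, normalized in $L^2(K)$. On $\R^2$ it is bounded by $2$ and $4\pi N$-Lipschitz. We identify $a\in\R^{\mathcal N}$ with the function $\sum_ja_je_j$. Let $\|a\|_*$ be the infimum of $\sup_K|J|$ among all smooth vector fields $J$ which are tangent to the sides of $K$ and satisfy $\dv J=a$. This is a norm.

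Put $h=1/(4\,\#\mathcal N)$. For $a$ in the cube $\mathcal A=[0,h]^{\mathcal N}$, the density $f_a=1+a$ belongs to $\mathcal D_2$. If $\dv J=a-b$, then the flow of $J/((1-t)f_a+tf_b)$ on $0\le t\le1$ carries $f_a$ to $f_b$ (\citet{Moser}). Hence
\[
W_\infty(f_a,f_b)\le2\|a-b\|_* .
\]

\emph{Step 2: a Lipschitz approximation.} Put $\lambda=2\omega/\delta$ and let $\mathcal A_0$ be the set of rational points of $\mathcal A$. Divide the segment from $a$ to $b$ into $\lceil2\|a-b\|_*/\delta\rceil$ equal parts. We obtain, outside one null set, $|S(f_a,\xi)-S(f_b,\xi)|\le\omega+\lambda\|a-b\|_*$ for all $a,b\in\mathcal A_0$. For the two coordinates $i=1,2$ define
\[
\bar S_i(a,\xi)\coloneqq\inf_{b\in\mathcal A_0}\bigl(S_i(f_b,\xi)+\lambda\|a-b\|_*\bigr).
\]
This function is $\lambda$-Lipschitz in $a$, and it is within $\omega$ of $S_i(f_a,\xi)$ on $\mathcal A_0$. As $S$ is exact,
\[
\bigl|\E e_j(\bar S(a,\xi))-a_j\bigr|\le4\pi N\omega
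\]
on $\mathcal A_0$, and on $\mathcal A$ by continuity. Now let $a$ be uniform on $\mathcal A$ and independent of $\xi$. Integrating the derivative with respect to $a_j$ over $[0,h]$ gives
\begin{equation}\label{eq:derivative}
\Bigl|\E\sum_{i=1}^2\partial_ie_j(\bar S)\,\partial_{a_j}\bar S_i-1\Bigr|\le\frac{8\pi N\omega}h .
\end{equation}

\emph{Step 3: a kernel with large trace.} Let $G_0(x)=\max(0,-\log\|x\|_2)$. The fields
\[
J^1=(-x_2\,\partial_2G_0,\ x_2\,\partial_1G_0),\qquad J^2=(x_1\,\partial_2G_0,\ -x_1\,\partial_1G_0)
\]
are supported in the unit disc and bounded by $1$. They satisfy $\dv J^i=\partial_iG_0$ in the sense of distributions. Extend $G_0$ and $J^i$ with period $2$ in both variables and convolve with the product Fej\'er kernel of degree $N$. We obtain a trigonometric polynomial $G(x)=\sum_{|j|\le N}g_j\cos(\pi\langle j,x\rangle)\ge0$, which is even in each variable and has $|g_j|\le1$. We also obtain smooth fields $\bar J^i$ with $|\bar J^i|\le1$ and $\dv\bar J^i=\partial_iG$. The mass which the Fej\'er kernel gives to the disc of radius $1/N$ is bounded below. So $G(0)\ge4c_1\log N$ with an absolute constant $c_1>0$.

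Let $R$ run through the four matrices $\operatorname{diag}(\pm1,\pm1)$. Expanding the cosines shows that
\[
\Gamma(y,x)\coloneqq\frac14\sum_RG(y-Rx)-g_0=\sum_{j\in\mathcal N}g_j\,e_j(y)\,e_j(x).
\]
As $G\ge0$, it follows that
\begin{equation}\label{eq:trace}
\sum_{j\in\mathcal N}g_j=\int_K\Gamma(y,y)\,dy\ge c_1\log N-1 .
\end{equation}
For every $y\in\R^2$, the function $\partial_{y_i}\Gamma(y,\cdot)$ is the divergence of the field $x\mapsto-\frac14\sum_RR\,\bar J^i(y-Rx)$. The $l$th component of this field is odd and $2$-periodic in $x_l$, so the field is tangent to the sides of $K$. Hence $\|\partial_{y_i}\Gamma(y,\cdot)\|_*\le1$.

\emph{Step 4: conclusion.} By Rademacher's theorem, $\bar S(\cdot,\xi)$ is differentiable almost everywhere. At such a point, $\sum_jg_j\,\partial_ie_j(\bar S)\,\partial_{a_j}\bar S_i$ is the derivative of $\bar S_i$ in the direction $\partial_{y_i}\Gamma(\bar S,\cdot)$. It is therefore at most $\lambda$. We multiply the expression inside \eqref{eq:derivative} by $g_j$ and sum over $j$. With \eqref{eq:trace} and $\#\mathcal N\le4N^2$ we get
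\[
c_1\log N-1\le\frac{4\omega}\delta+512\pi N^5\omega .
\]
If $\omega\ge\sqrt\delta$, the assertion is clear. Otherwise it follows with $N=\lfloor\delta^{-1/10}\rfloor$.
\end{proof}

\begin{rem}
Theorem~\ref{thm:lower} concerns the whole class $\mathcal D_2$, or equivalently kernels on arbitrary metric spaces of decisions. We do not claim that the logarithm is necessary for decisions in a fixed finite dimension. Nor do we claim that the logarithmic factors in \eqref{eq:hilbert}, in \eqref{eq:all} or in the bounds for finite $p$ are optimal.
\end{rem}

\section{Specific problem classes}\label{sec:specific}

We now apply the samplers to families of laws indexed by decisions.

\subsection{Kolmogorov's theorem for prescribed marginals}

We recall the Kolmogorov continuity theorem from \citet[Theorem~I.2.1]{RevuzYor}. Let $0<\alpha\le1$, $d/\alpha<p<\infty$ and $0<\beta<\alpha-d/p$. A random field on $[0,1]^d$ with $\|X_u-X_{u'}\|_p\le C|u-u'|^\alpha$ has a version with
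\begin{equation}\label{eq:kolmogorov}
\E\Bigl(\sup_{u\ne u'}\frac{|X_u-X_{u'}|}{|u-u'|^\beta}\Bigr)^p<\infty .
\end{equation}
The hypothesis refers to a joint law of all $X_u$. It turns out that one coupling for each pair is enough, with the same range of exponents.

\begin{thm}[Continuity theorem for marginals]\label{thm:kolmogorov}
With $\alpha$, $p$ and $\beta$ as above, let $(P_u)_{u\in[0,1]^d}$ be laws on $\R^n$ with $W_p(P_u,P_{u'})\le C|u-u'|^\alpha$.
\begin{enumerate}
\item If all $P_u$ belong to $\mathcal D_A$, there is a random field with \eqref{eq:kolmogorov} and $X_u\sim P_u$ for every $u$.
\item In general, for every $\varepsilon>0$ there is a random field with \eqref{eq:kolmogorov} such that the law of every $X_u$ is within $\varepsilon$ of $P_u$ in total variation.
\end{enumerate}
For $n,d\ge2$ the second statement is false with $\varepsilon=0$.
\end{thm}

\begin{proof}
Put $X_u=S(P_u,\xi)$ with the sampler of Theorem~\ref{thm:main}. Then $\|X_u-X_{u'}\|_p\le C'|u-u'|^{\alpha'}$ for every $\alpha'<\alpha$, and we choose $\alpha'>\beta+d/p$. The field is already continuous, so it agrees almost surely with the version in \eqref{eq:kolmogorov}.

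In the general case the family $(P_u)$ is weakly compact and hence tight. Choose a cube which has mass at least $1-\varepsilon/2$ under every $P_u$. The projection onto this cube does not increase $W_p$. After rescaling, apply Theorem~\ref{thm:all} with $\varepsilon/2$ to the projected laws and argue as before. The last assertion follows from Example~\ref{ex:root}.
\end{proof}

\subsection{MDP}

We return to \eqref{eq:nested}. The states lie in $K$, the initial state $x_0$ is fixed, the decisions lie in a compact subset of $\R^d$, and the cost $c$ is Lipschitz continuous. The kernels $P_t(\cdot\mid h)$ may depend on the entire history $h=(x_{:t},u_{:t})$. We call a representation $F_t$ of $P_t$ \emph{pathwise H\"older} if $F_t(\cdot,\xi)$ is H\"older continuous, with exponent and constant independent of $\xi$.

\begin{thm}[Representation of controlled kernels]\label{thm:mdp}\leavevmode
\begin{enumerate}
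\item\label{it:mdp1} Let all $P_t(\cdot\mid h)$ belong to $\mathcal M_{s,A}$. Then $P_t$ has a pathwise H\"older representation if and only if it is H\"older continuous for $W_1$. If $P_t$ has the exponent $\alpha$, then one representation has all exponents below $\alpha/(s+1)$.
\item\label{it:mdp2} Let all $P_t(\cdot\mid h)$ belong to $\mathcal D_A$. Then $P_t$ has a representation which is pathwise H\"older with all exponents below $\alpha$ if and only if it is H\"older continuous for $W_\infty$ with all exponents below $\alpha$.
\item\label{it:mdp3} Let $P_t$ be any kernel which is $\alpha$-H\"older for $W_\infty$, and let $\varepsilon\in(0,1)$. Then some kernel $P_t^\varepsilon\ge(1-\varepsilon)P_t$ has a representation which is pathwise H\"older with all exponents below $\alpha$.
\end{enumerate}
\end{thm}

\begin{proof}
Put $F_t(h,\xi)=S(P_t(\cdot\mid h),\xi)$ with the sampler of Theorem~\ref{thm:hilbert}, \ref{thm:main} or \ref{thm:all}, respectively. Conversely, $F_t(h,\xi)$ and $F_t(h',\xi)$ couple $P_t(\cdot\mid h)$ and $P_t(\cdot\mid h')$. So a pathwise bound implies the same bound for $W_\infty$, and thus for $W_1$.
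\end{proof}

Let $\xi=(\xi_1,\dots,\xi_T)$ be independent uniform seeds. Define
\[
x_{t+1}(\xi,u)\coloneqq F_t\bigl(x_{:t}(\xi,u),u_{:t},\xi_{t+1}\bigr),\qquad v(\xi,u)\coloneqq c\bigl(x_{:T}(\xi,u),u\bigr).
\]
The value functions of the MDP and of the multistage program are given by $\tilde v_T=c$, $v_T=v$ and
\begin{align*}
\tilde V_t&=\inf_{u_t}\tilde v_t,&
\tilde v_t(x_{:t},u_{:t})&=\int\tilde V_{t+1}(x_{:t},y,u_{:t})\,P_t(dy\mid x_{:t},u_{:t}),\\
V_t&=\inf_{u_t}v_t,&
v_t(\xi_{:t},u_{:t})&=\int_0^1V_{t+1}(\xi_{:t},z,u_{:t})\,dz .
\end{align*}

\begin{cor}[MDP as multistage programs]\label{cor:mdp}
Let the $F_t$ be pathwise H\"older representations of the $P_t$, as provided by Theorem~\ref{thm:mdp}\,\ref{it:mdp1} or \ref{it:mdp2}. Then $v$ satisfies \eqref{eq:holder}. For \emph{all} $\xi$ and $u$,
\begin{equation}\label{eq:values}
v_t(\xi_{:t},u_{:t})=\tilde v_t\bigl(x_{:t}(\xi,u),u_{:t}\bigr),\qquad
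V_t(\xi_{:t},u_{:t-1})=\tilde V_t\bigl(x_{:t}(\xi,u),u_{:t-1}\bigr).
\end{equation}
The value of \eqref{eq:nested} is the minimum of $\E v(\xi,U)$ among all controls $U$ adapted to $\xi$. If the kernels belong to $\mathcal D_A$ and are Lipschitz continuous for $W_\infty$, then the $F_t$ can be chosen so that
\begin{equation}\label{eq:objective}
|v(\xi,u)-v(\xi,u')|\le C\,r\,\ell(r)^T\qquad\text{for every }\xi\text{, whenever }|u-u'|\le r\le1 .
\end{equation}
\end{cor}

\begin{proof}
Compositions of H\"older continuous maps on compact sets are H\"older continuous, which gives \eqref{eq:holder}. The kernels are weakly continuous, so $\tilde v_t$ and $\tilde V_t$ are continuous. The identities \eqref{eq:values} follow by backward induction, because $x_{:t}(\xi,u)$ does not depend on $u_t$ and $F_t(h,\cdot)$ has law $P_t(\cdot\mid h)$. For adapted $U$ we have, by independence,
\[
V_t(\xi_{:t},U_{:t-1})\le v_t(\xi_{:t},U_{:t})=\E\bigl(V_{t+1}(\xi_{:t+1},U_{:t})\mid\xi_{:t}\bigr).
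\]
Hence $\tilde V_0(x_0)=V_0\le\E v(\xi,U)$. Equality holds if each $U_t$ is a Borel selection of the minimizers of $\tilde v_t$. Such a selection exists by continuity and compactness.

For \eqref{eq:objective} let $d_t=\max\bigl(r,|x_{:t}(\xi,u)-x_{:t}(\xi,u')|\bigr)$. Then $d_0=r$, and \eqref{eq:main} gives $d_{t+1}\le C\,d_t\,\ell(r)$.
\end{proof}

\begin{rem}[Degenerate kernels]
In case \ref{it:mdp3} the corollary applies to the kernels $P_t^\varepsilon$. By backward induction, their value functions differ from those of the original problem by at most $T\varepsilon\,(\max c-\min c)$, at every history.
\end{rem}

\begin{rem}[Common random numbers]
By \eqref{eq:objective}, the simulated difference quotients of the cost with step $r$ are bounded by $C\,\ell(r)^T$ in every single run. No likelihood ratios are involved, and in case \ref{it:mdp1} the transition laws need not have densities at all. The construction makes no claim about computational cost, and it does not preserve convexity in the decisions.
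\end{rem}

\section{Summary}

A decision-dependent law does not come with sample paths. This paper constructs such paths and determines their regularity. For densities bounded above and below, the optimal modulus is $\delta\log(1/\delta)$. Under a lower bound of order $r^s$ on the mass of balls, the critical H\"older exponent is $1/(s+1)$. Without any assumption the paths may be forced to jump, but an arbitrarily small change of the laws in total variation removes the jumps.

Kolmogorov's criterion can therefore be checked on Wasserstein distances alone, exactly for nondegenerate densities and up to such a change in general. Under the lower bound on the mass of balls, an MDP has pathwise H\"older dynamics precisely when its kernels are H\"older continuous for $W_1$. It is then a multistage stochastic program with independent noise, a H\"older continuous objective and the same value functions.

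\end{document}
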